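\documentclass{article}
\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\X}{\mathcal{X}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{Theorem}{Theorem}

\begin{document}

\title{A Tight Lower Bound for Unweighted 1D $k$-Means\\ with All Numbers of Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $n$ sorted points in 1D, a dynamic programming algorithm from 1991 finds the optimal $k$-Means cost for every number of clusters up to $k$ in $O(kn)$ time. Any single one of these costs can be found in $O(n\lg n)$ time, and Gr\o nlund et al.\ asked whether all $n$ of them can be found in near-linear, or at least truly subquadratic, time. We show that the answer is no unless the Strong Exponential Time Hypothesis fails. More generally, for every $k=n^{\gamma}$ with $0<\gamma\le 1$, the $O(kn)$ bound cannot be improved by a polynomial factor. This holds for unweighted, distinct integers of $O(\lg n)$ bits, and it needs only the weaker assumption that exhaustive search is essentially optimal for satisfiability of circuits of sublinear depth. It follows that recomputing from scratch is essentially the fastest way to maintain the optimal cost under insertions.
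\end{abstract}

\section{Introduction}

Given a multiset $\X$ of $n$ real numbers, the 1D $k$-Means problem asks for $k$ centroids that minimize the sum of squared distances from the points to their nearest centroids. We denote the minimum by $\OPT_k$. The right number of clusters is seldom known in advance, and a common way to choose it is to inspect the sequence $\OPT_1,\OPT_2,\dots,\OPT_k$. This paper determines how long it takes to compute that sequence.

Wu \cite{Wu} showed that $O(kn)$ time suffices for sorted input, by combining dynamic programming with the matrix search of \cite{SMAWK}. For $k=n$ this is quadratic. Gr\o nlund, Larsen, Mathiasen, Nielsen, Schneider and Song \cite{GLMNSS} observed that the full sequence is a linear space data structure from which an optimal clustering of any size can be recovered in $O(n)$ time. They asked whether it can be computed in $n\lg^{O(1)}n$ time, or failing that in $O(n^{2-\eps})$ time for some $\eps>0$.

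\subsection{Earlier Work}

There were good reasons to hope so. The sequence $\OPT_k$ is convex, and a single term is much cheaper than Wu's algorithm suggests. Finding $\OPT_k$ is a special case of finding a shortest path with $k$ edges in a graph with concave Monge weights. The time for that problem was reduced by Aggarwal, Schieber and Tokuyama \cite{AST}, by Schieber \cite{Schieber}, and recently to $O(n\lg n)$ by Chi and Lian \cite{CL}. None of these algorithms improves on $O(kn)$ when all the first $k$ terms are wanted.

The closest lower bounds we know of concern more general inputs. Axiotis and Tzamos \cite{AT} show that $\Omega(n^{1.5})$ time is needed to find optimal paths with $k$ edges from one vertex to all others in a graph with Monge weights. Vassilevska Williams, Xi, Xu and Zwick \cite{VXXZ} give conditional lower bounds for shortest paths with every number of edges in general graphs. K\"unnemann, Paturi and Schneider \cite{KPS} do so for several other one-dimensional dynamic programs. These results do not apply to 1D $k$-Means, where all $\Theta(n^2)$ edge weights are determined by $n$ numbers through one fixed formula.

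\subsection{Our Contribution}

The Strong Exponential Time Hypothesis (SETH) \cite{IP} states that there is no $\delta>0$ such that, for every fixed clause width, satisfiability of CNF formulas with $\nu$ variables can be decided in $O(2^{(1-\delta)\nu})$ time. We prove that under SETH, for all $0<\gamma\le1$ and $\eps>0$,
\begin{center}
\emph{no algorithm computes $\OPT_1,\dots,\OPT_k$ for $k=\lfloor n^\gamma\rfloor$ in $O(n^{1+\gamma-\eps})$ time.}
\end{center}
The precise statement is Theorem~\ref{thm:main}. The case $\gamma=1$ answers the question of \cite{GLMNSS}, and the general case shows that Wu's algorithm is optimal up to subpolynomial factors throughout its range. The hard inputs are sets of distinct integers in $[1,n^8]$ with no weights. As in the work of Abboud, Hansen, Vassilevska Williams and Williams \cite{AHVW} on edit distance, the reduction handles all Boolean circuits of depth $o(\nu)$, so the bound may hold even if SETH is false. Theorem~\ref{thm:cor} gives consequences for data structures and for insertions.

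\paragraph{Outline of the Proof.}
The costs $\OPT_k$ determine the regularized cost $F(\lambda)=\min_k(\OPT_k+\lambda k)$ for all $\lambda$. On evenly spaced points, $\lambda$ dictates the cluster size $d$, and the cluster boundaries form an arithmetic progression with difference $d$. We let $d$ encode some of the variables of a circuit, and we let the offset of the progression encode the rest. Each $F(\lambda)$ should then be a search over almost $n$ offsets. Three things are needed for this to work.

First, the points must evaluate the circuit. Section~\ref{sec:strip} shows how to make a clustering pay any small penalty that a shallow circuit can compute from $d$ and the offset.

Second, all offsets must have the same cost apart from this penalty, simultaneously for almost $k$ values of $\lambda$. Section~\ref{sec:refine} creates these ties on a sequence of finer and finer grids.

Third, the coarse grids contain almost $k$ clusters, so without weights their clusters must have few points, while the finest grid needs clusters of almost $n$ points. The density therefore has to change along the line, and that destroys the ties. Section~\ref{sec:density} repairs them in two steps. A polynomial perturbation of the points removes the smooth part of the damage. The remaining error arises because a cluster has an integer number of points. This error is itself computable by a shallow circuit, so the instance can compute it and subtract it.

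Two ingredients are borrowed. Evaluating formulas by series and parallel composition in a grid is familiar from reductions to sequence alignment \cite{AHVW,AB}. The polynomial perturbation rests on writing a bivariate polynomial as a sum of powers of linear forms, as in tomography \cite{LS} and in the approximation of symplectic maps \cite{Turaev}.

\section{1D $k$-Means Instances as Shortest Path Problems}
\label{sec:layout}

Regularized $k$-Means is a shortest path problem whose vertices are the possible cluster boundaries \cite{GLMNSS}. We describe instances by giving these boundaries directly, in a coordinate $y$ in which the clusters of interest have length about one. Below, $\eps_0$ is a sufficiently small absolute constant.

\begin{definition}
A \emph{layout} on $[0,Y]$, $Y\ge1$, consists of the following.
\begin{itemize}
\item A step function $\rho\ge1$, the \emph{density}. Its jumps are more than $4$ apart, and each changes it by a factor of at most $1+\eps_0$.
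\item A twice continuously differentiable function $\sigma$ with $|\sigma|,|\sigma'|,|\sigma''|\le\eps_0$ that vanishes near $0$, near $Y$ and near the jumps of $\rho$.
\item A finite set of \emph{vertices}, including $0$ and $Y$. Consecutive vertices are at most $1.1$ apart, and the \emph{mass} $s(y)=\int_0^y\rho$ is an integer at every vertex.
\end{itemize}
\end{definition}

For a layout define
\[
x(y)=\int_0^y\frac{2}{\sqrt\rho},\qquad
S(y)=\int_0^y x\rho+\sqrt{\rho(y)}\,\sigma(y),\qquad
g(y)=\int_0^y x^2\rho+2x(y)\sqrt{\rho(y)}\,\sigma(y).
\]
For $y<y'$ let $\Delta s,\Delta S,\Delta g$ be the increments of these functions from $y$ to $y'$. The \emph{instance} $\X$ of the layout contains $\Delta s$ copies of the number $\Delta S/\Delta s$ for each pair of consecutive vertices. The derivative $dS/ds=x+\sigma'/\sqrt\rho$ is continuous and strictly increasing. Hence these numbers increase, and $\X$ consists of $n=s(Y)$ points in $[0,2n]$. Finally, let
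\[
w(y,y')=\Delta g-(\Delta S)^2/\Delta s .
\]
A \emph{path} is an increasing sequence of vertices. Its edge from $y$ to $y'$ costs $\lambda+w(y,y')$.

\begin{lemma}
\label{lem:path}
For $\lambda>0$, the cost of a shortest path from $0$ to $Y$ is $F(\lambda)-\sum_{a\in\X}a^2+g(Y)$, and its number of edges attains the minimum defining $F(\lambda)$. The value $w(y,y')$ depends only on $\rho$ and $\sigma$ on $[y,y']$. It is unchanged by translation, by reflection, and by multiplying $\rho$ by a constant. If $\rho$ is constant on $[y,y']$ and $\ell=y'-y$, then
\begin{equation}
\label{eq:w}
w(y,y')=\frac{\ell^3}{3}+2\ell\,\big(\sigma(y)+\sigma(y')\big)-\frac{(\sigma(y')-\sigma(y))^2}{\ell}.
\end{equation}
\end{lemma}
\begin{proof}
Assigning every point to its leftmost nearest centroid shows that some optimal regularized clustering consists of intervals and keeps equal points together. Such clusterings correspond to paths. The cluster of an edge has $\Delta s$ points with sum $\Delta S$, so its cost is its sum of squares minus $(\Delta S)^2/\Delta s$. The terms $\Delta g$ add up to $g(Y)$.

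Adding a constant $c$ to $x$ increases both $\Delta g$ and $(\Delta S)^2/\Delta s$ by $2c\Delta S+c^2\Delta s$, so $w$ does not depend on the layout to the left of $y$. Reflection negates $x$ and $\Delta S$ and preserves $\Delta s$ and $\Delta g$. Multiplying $\rho$ by $c$ multiplies $s,x,S,g$ by $c,c^{-1/2},c^{1/2},1$. For \eqref{eq:w} we may thus take $\rho=1$ and $x=0$ at the midpoint of $[y,y']$. Then $\Delta S=\sigma(y')-\sigma(y)$ and $\Delta g=\ell^3/3+2\ell(\sigma(y)+\sigma(y'))$.
\end{proof}

A \emph{window} is a nonempty set of vertices that has diameter (or \emph{width}) at most $0.02$ and distance at least $0.9$ to all other vertices.

\begin{lemma}
\label{lem:window}
If $0.6\le\lambda\le1$, a shortest path from $0$ to $Y$ has at most $50Y$ edges and has exactly one vertex in each window.
\end{lemma}
\begin{proof}
If $\ell=y'-y\le4$, the normalization in the previous proof gives $\Delta S=O(\eps_0\ell)$ and $\Delta g=\ell^3/3+O(\eps_0)$, even when $\rho$ jumps in $[y,y']$. So $|w(y,y')-\ell^3/3|\le0.01$. For $a<b<c$, let $m_1,m_2$ be the values of $\Delta s$ on $[a,b]$ and $[b,c]$, and let $\mu_1,\mu_2$ be those of $\Delta S/\Delta s$. Then
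\[
w(a,c)-w(a,b)-w(b,c)=\frac{m_1m_2}{m_1+m_2}(\mu_2-\mu_1)^2 .
\]
This grows as $a$ and $c$ move away from $b$, and it is at least $1.458-0.03>\lambda$ when $b-a=c-b=0.9$. Thus no edge of a shortest path passes over a vertex at distance at least $0.9$ from both of its ends. In particular no window is skipped, and every edge is shorter than $2.9$. An edge of length at most $0.02$ could be merged with a neighbouring edge, saving $\lambda$ and losing at most $0.02\cdot2.9\cdot2.92+0.03<\lambda$. So all edges are longer than $0.02$.
\end{proof}

For a vertex $y$ in a window, let $A_\lambda(y)$ be the least cost of a path from $0$ to $y$ with exactly one vertex in each window up to and including that of $y$. We build a layout from left to right and keep track of $A_\lambda$ on its last window.

\section{Levels and Queries}
\label{sec:param}

Let $J\ge37$ and $1\le D<J$ be integer constants, and let $K$ be a sufficiently large power of $4$. Asymptotic notation refers to $K\to\infty$, and its constants may depend on $J$. Put
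\[
B=K^J,\qquad M=K(K+1),\qquad G=M^2,\qquad W_j=B^{j+3}\ \ (1\le j\le J),\qquad N=K^5W_J .
\]
At \emph{level} $j$ we use a grid with spacing $1/W_j$. We choose values of $\lambda$ for which, at every level, edges of $d$ and $d+1$ grid steps are almost equally good for some $d\equiv K\pmod G$.

\paragraph{Queries.}
Call $d$ a \emph{level $j$ size} if $d\equiv K\pmod G$ and $|d/W_j-1|\le B^{-3}$. For such $d$ let
\[
\tau_j(d)=\frac{d(d+1)(2d+1)}{3W_j^3},\qquad
I_j(d)=\Big[\tau_j(d)+\frac{1}{K^5W_j},\ \tau_j(d)+\frac{2}{K^5W_j}\Big].
\]
Write $\ell^*=(3\lambda/2)^{1/3}$ for the minimizer of $\lambda/\ell+\ell^2/3$. If $\lambda\in I_j(d)$, then
\begin{equation}
\label{eq:ell}
d\le W_j\ell^*\le d+1 .
\end{equation}
We arrange intervals in a tree. The root is $I_1(d)$ for the size $d\in[W_1,W_1+G)$, and the children of a level $j$ interval are the level $j+1$ intervals it contains. Consecutive level $j+1$ intervals start at most $3G/W_{j+1}$ apart. So each node above level $J$ has at least $B/K^{10}$ children, and they have consecutive values of $(d-K)/G$. By \eqref{eq:ell}, the size of the parent of $I_{j+1}(d)$ is the integer congruent to $K$ modulo $G$ that is nearest to $d/B$.

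Fix a node $I_*$ at level $J-D$. Each leaf below $I_*$ has length $1/N$, and we call the least multiple of $1/N$ in it a \emph{query}. A query $\lambda$ lies in $[0.6,1]$ and has a size $d_j$ at each level, given by $\lambda\in I_j(d_j)$. The interval $I_*\cap I_j(d_j)$ contains at most
\[
L_j=2B^{\min\{D,\,J-j\}}
\]
multiples of $1/N$.

\paragraph{Reduced Costs.}
When a level $j$ and a query $\lambda$ are understood, we write $W=W_j$, $d=d_j$ and
\[
U=\frac1{W^2},\qquad \theta=\frac{\lambda-\tau_j(d)}{d},\qquad
p=p_j=\frac{\lambda}{d/W}+\frac{(d/W)^2}{3}.
\]
Note that $K^{-5}U/2\le\theta\le3K^{-5}U$. The \emph{reduced cost} of a path is its cost minus $p$ times its length. If $\rho$ is constant and $\sigma=0$, an edge of length $e/W$ has reduced cost
\[
f(e)=\frac{e(e^2-d^2)}{3W^3}-\lambda\,\frac{e-d}{d}.
\]
We have $f(d)=0$ and $f(d+1)=-\theta$. The second difference of $f$ at $e$ is $2e/W^3$, so $f(d-1)$ and $f(d+2)$ are at least $U$. By convexity,
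\begin{equation}
\label{eq:f}
f(e)\ge U|e-d|/2\qquad\text{for all real $e>0$ outside }(d-1,d+2).
\end{equation}

A \emph{level $j$ window} is a window with $\sigma=0$ whose vertices are evenly spaced at distance $G/W_j$ and whose width is between $K^{-2}$ and $K^{-1}$. We write $\approx$ for equality up to an additive $O(B^{-3J})$, which is far below $U$ at every level. A query $\lambda$ is \emph{flat} on a level $j$ window if there is a number $c$ such that $A_\lambda(y)\approx c+p_jy$ for all $y$ in the window.

\paragraph{Easy Functions.}
All circuits have AND, OR and NOT gates of fan-in at most two. A function from integers of $O(\lg K)$ bits to rationals of $\lg^{O(1)}K$ bits is \emph{easy} if it is computed by a circuit of depth $o(\lg K)$ that we can build in $O(K)$ time. Addition, multiplication, comparison and division with remainder of $b$-bit integers have circuits of depth $O(\lg^2b)$ that can be built in time polynomial in $b$ (see \cite{BCH}). Hence any constant number of arithmetic operations, roundings and comparisons applied to easy functions gives an easy function. So does a sum of $O(\lg K)$ such expressions.

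\section{Evaluating Circuits with Cluster Boundaries}
\label{sec:strip}

A \emph{level $j$ strip} is a piece of a layout between two windows, its \emph{entry} and \emph{exit}, on which $\rho$ is constant and an integer multiple of $W$. We use the coordinate $z=W(y-y_0)$, where $y_0$ is the first vertex of the entry. Every integer $z$ has integer mass. Vertices with $M\mid z$ are called \emph{hubs}. The entry and the exit consist of hubs and have width at most $1/K$, and the exit starts at a position $Z\le B^{J+8}$. The \emph{inner} vertices are chosen among the integers $z$ at distance at least $0.9W$ from both windows, and they include all multiples of $M$ there. Put
\[
Q=(K+1)d+K(d+1).
\]
Both $Q$ and $(K+1)d$ are multiples of $M$.

\begin{lemma}
\label{lem:strip}
Let $\psi(z,d)$ be easy, with $|\psi|\le K^{-3}U$. One can choose the inner vertices and $\sigma$, with $\sigma=0$ at hubs, so that the following holds for every query.
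\begin{enumerate}
\item[(a)] Any two hubs $z$ and $z+Q$ are joined by a path, called a \emph{programmed move}, whose reduced cost is within $B^{-5J}$ of $\psi(z,d)-K\theta$. If we wish, any two hubs $z$ and $z+(K+1)d$ are also joined by a path of reduced cost $0$, called a \emph{free move}.
\item[(b)] Suppose that a function $\Phi$ satisfies, for all integers $0\le z\le2Z$,
\begin{gather}
|\Phi(z+1)-\Phi(z)|\le K^{-2}U,\qquad|\Phi(z+d)-\Phi(z)|\le K^{-2}U,\label{eq:slow}\\
\Phi(z+Q)-\Phi(z)\le\psi(z,d)-K\theta,\label{eq:prog}
\end{gather}
and also $\Phi(z+(K+1)d)\le\Phi(z)$ if the strip has free moves. Then every path from a hub $z$ to a hub $z'$ has reduced cost at least $\Phi(z')-\Phi(z)-B^{-3J}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The \emph{cell} of an integer $z$ is the pair $(-z\bmod(K+1),\ z\bmod K)$. The cells form a torus, and the hubs lie in cell $(0,0)$. Since $d\equiv K\pmod M$, a step of length $d$ goes one cell to the right and a step of length $d+1$ goes one cell up. We call edges of these two lengths \emph{legal}. We choose a set of cells, the \emph{pattern}, and keep only inner vertices whose cells belong to it.

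\medskip\noindent\emph{The pattern.}
A \emph{network} of side $a$ is a set of cells in a translate of $\{0,\dots,a\}^2$, traversed from the lower left to the upper right corner by steps to the right and up. A \emph{leaf} consists of the bottom and right sides of its square. Networks of sides $a$ and $b$ are composed in \emph{series} by identifying the last cell of the first with the first cell of the second. They are composed in \emph{parallel} by placing them in the upper left and lower right corners of a square of side $a+b+2$, and joining their ends to the other two corners along the sides of this square. Neither operation creates any other adjacency between cells.

We shall build a network of side at most $K/2$. The pattern consists of the cells $(0,0),(0,1),(0,2)$, the network placed with its first cell at $(1,2)$, and a track from its last cell that runs right to column $K$ and then up until it wraps around to $(K,0)$. If free moves are wanted, we add all of row $0$. A legal path from one hub to the next either follows row $0$, which is a free move, or crosses the network and has $K+1$ steps of length $d$ and $K$ steps of length $d+1$. A legal path with no hub in its interior has at most $2K+1$ edges.

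\medskip\noindent\emph{Reading the input.}
Consider a legal path that leaves a hub $z_0$ and reaches the network cell $(a,b)$ at position $z$. Then $z-b=z_0+(a+b)d$. For a prime $\pi$ we therefore have
\[
z-b\equiv z_0\ \text{ if }a+b\equiv0,\qquad z-b\equiv z_0+d\ \text{ if }a+b\equiv1\qquad\pmod\pi .
\]
A leaf of side greater than $\pi+1$ has cells of both kinds in the interior of its bottom side. By deleting some of the vertices in one such cell, we can make the leaf passable exactly when a chosen bit of $z_0\bmod\pi$, or of $(z_0+d)\bmod\pi$, has a chosen value. The deletions depend only on $z$ and not on the query.

We use the first $O(\lg K)$ primes, enough that their product exceeds $2Z$. By Chinese remaindering, $z_0$ and $d$ are easy functions of their residues. Any bit of an easy function of $(z_0,d)$ thus has a circuit of depth $o(\lg K)$ in the bits of the residues. It then has a formula with $K^{o(1)}$ leaves and negations only at the leaves. Using series composition for AND and parallel composition for OR gives a network of side $K^{o(1)}$ that is passable exactly when that bit is $1$.

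\medskip\noindent\emph{Paying the penalty.}
Let $\sigma_i=2^{-i}K^{-3}U$ for $1\le i\le5J\lg B$, and let $\ell=d/W$. Suppose that $\sigma=\pm\sigma_i$ at the vertices of one interior cell on the bottom side of a leaf, and $\sigma=0$ on the rest of the leaf. By \eqref{eq:w}, crossing the leaf costs an extra $\pm4\ell\sigma_i-2\sigma_i^2/\ell$. The number $(\psi(z_0,d)+2\sum_i\sigma_i^2/\ell)/(4\ell)$ has absolute value at most $\sigma_1$. Binary expansion gives easy functions $b_i(z_0,d)\in\{-1,1\}$ for which $\sum_ib_i\sigma_i$ differs from this number by at most the smallest $\sigma_i$.

For each $i$ and each sign $b$, put a network testing $b_i=b$ in series with a leaf carrying $b\sigma_i$. Compose the two signs in parallel and all $i$ in series. The resulting network has side $K^{o(1)}$. It is always passable, and every way through it costs an extra $\psi(z_0,d)$, up to an error of $B^{-5J}$. The $K$ steps of length $d+1$ contribute $-K\theta$. This proves (a). We extend $\sigma$ between the vertices by disjoint smooth bumps of width $1/W$. Their second derivatives are $O(K^{-3})$, as allowed in a layout.

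\medskip\noindent\emph{Other paths.}
Define the \emph{slack} of a path as its reduced cost minus the increase of $\Phi$ along it. For an edge of $e$ grid steps, the terms of \eqref{eq:w} that involve $\sigma$ have absolute value at most $K^{-2}U(1+|e-d|)$. By \eqref{eq:slow}, so does the increase of $\Phi$. Hence a legal edge has slack at least $-5K^{-2}U$, and by \eqref{eq:f} an illegal edge has slack at least $U/4$.

Cut a path at its hubs. A piece with $i\ge1$ illegal edges has at most $(i+1)(2K+1)$ legal edges, so its slack is positive. Any other piece is a move, and has slack at least $-B^{-5J}$ by hypothesis. There are at most $B^{J+8}$ pieces, which proves (b).
\end{proof}

In the applications it helps to follow the programmed moves. Let $\kappa=K/(2K+1)$ and $\bar d=d+\kappa$, so that $Q=(2K+1)\bar d$. Write each position as
\[
z=t\bar d+u,\qquad t\text{ an integer},\quad-\bar d/2\le u<\bar d/2 .
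\]
A programmed move adds $2K+1$ to $t$ and preserves $u$. Adding $1$ or $d$ to $z$ changes $t$ by at most one, and changes $u$ by at most one modulo $\bar d$. Both $t$ and $u$ are easy functions of $(z,d)$.

The first application adds an arbitrary easy function to $A_\lambda$.

\begin{lemma}
\label{lem:add}
Let $\zeta(z,d)$ be an easy function on the vertices $z$ of a level $j$ window where $\rho$ is a multiple of $W$, and let $|\zeta|\le KU$. There is a level $j$ strip of length $O(K^5)$ with this entry and the following properties. Its exit is independent of $\zeta$, has spacing $G/W$, and is narrower than the entry by at most $B^{-2}$. Suppose that a query satisfies $A_\lambda(z)\approx c+pz/W+\eta(z)$ on the entry, with $|\eta|\le KU$. Then each exit vertex is $z'=z+K^4Q$ for an entry vertex $z$, and
\[
A_\lambda(z')\approx c-K^5\theta+pz'/W+\eta(z)+\zeta(z,d).
\]
\end{lemma}
\begin{proof}
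Let the exit be the intersection, over all level $j$ sizes $d$, of the entry shifted by $K^4Q$. These shifts are congruent modulo $G$ and differ by at most $W/B^2$.

Extend $\eta$ and $\zeta(\cdot,d)$ by zero to all multiples of $G$, and then to the reals by linear interpolation. The extensions vanish for $|u|\ge W/4$ and have slope at most $2KU/G\le2K^{-3}U$. Apply Lemma~\ref{lem:strip} without free moves, with
\[
\psi(z,d)=\frac{\zeta(u,d)}{K^4},\qquad
\Phi(z)=\eta(u)+\frac{t}{2K+1}\big(\psi(z,d)-K\theta\big).
\]
Then \eqref{eq:prog} holds with equality. Since $t/(2K+1)=O(K^4)$, both differences in \eqref{eq:slow} are $O(K^{-3}U)$. We have $\Phi=\eta$ on the entry and $\Phi(z')=\eta(z)+\zeta(z,d)-K^5\theta$. So part (b) gives the lower bound on $A_\lambda(z')$, and $K^4$ programmed moves from $z$ give the upper bound.
\end{proof}

\section{Creating Ties on a Finer Grid}
\label{sec:refine}

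We next turn flatness at level $j-1$ into flatness at level $j$. We use both kinds of moves and let programmed moves become more expensive along the strip. Each query has its own stretch where programmed and free moves tie, and there its shortest paths fan out to the finer grid. Before that stretch, the penalties gradually change the slope of $A_\lambda$ from $p_{j-1}$ to $p_j$.

For $j=1$ the entry is the single vertex $0$. We regard it as a level $0$ window of width $1/K$ on which every query is flat, and we put $p_0=p_1$.

\begin{lemma}
\label{lem:refine}
Consider a level $j-1$ window where $\rho=W_j$. There are $K^4$ level $j$ strips with this entry, each of length $O(KB^4L_j)$. Their exits have spacing $G/W_j$ and between a third and a half of the width of the entry. Every query is \emph{served} by at least one of these strips, and we can test in $\lg^{O(1)}K$ time whether a strip serves a query. If a query is flat on the entry and the strip serves it, then it is flat on the exit.
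\end{lemma}

\begin{proof}
\emph{The penalty.}
For a given $d$, list the multiples of $1/N$ in $I_*\cap I_j(d)$ in increasing order. There are $L\le L_j$ of them, and they include all queries with $d_j=d$. Let $\theta_i$ and $\alpha_i$ be the values of $\theta$ and of $(p_{j-1}-p_j)/(\kappa W)$ when $\lambda$ is the $i$'th of them. Put $\theta_0=\alpha_0=0$. We claim that
\begin{equation}
\label{eq:alpha}
|\alpha_i-\alpha_{i-1}|\le\frac{B^3}{W}(\theta_i-\theta_{i-1})\qquad(1\le i\le L).
\end{equation}
This is trivial for $j=1$. Otherwise, by \eqref{eq:ell}, $p_{j-1}$ and $p_j$ are values of $\lambda/\ell+\ell^2/3$ at two lengths within $B/W$ of its minimizer. So $p_{j-1}-p_j$ is $O(B^2U)$, and it is an affine function of $\lambda$ with slope $O(B/W)$. The first fact and $\theta_1\ge K^{-5}U/2$ give \eqref{eq:alpha} for $i=1$. The second gives it for $i>1$, because $\theta$ has slope $1/d$ in $\lambda$.

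Let $T=(2K+1)B^4$. For $1\le i\le L$ define
\[
h_t(u)=\begin{cases}
\frac12(\theta_{i-1}+\theta_i)-(\alpha_i-\alpha_{i-1})|u|/T&\text{if }(2i-2)T\le t<(2i-1)T,\\[2pt]
\theta_i&\text{if }(2i-1)T\le t<2iT,
\end{cases}
\]
and let $h_t(u)=\theta_L$ for $t\ge2LT$. By \eqref{eq:alpha}, the term containing $|u|$ has absolute value at most $(\theta_i-\theta_{i-1})/4$. We apply Lemma~\ref{lem:strip} with free moves and with
\[
\psi(z,d)=\kappa\sum_{t'=t}^{t+2K}h_{t'}(u).
\]
This function is easy, since the sum consists of at most two runs of equal terms. It satisfies $0\le\psi\le K\theta_L\le K^{-3}U$.

\medskip\noindent\emph{Lower bound.}
Fix a query, say the $q$'th value in the list, so that $\theta=\theta_q$. Put $t^*=(2q-1)T$. Then $h_t<\theta$ for $t<t^*$, $h_t=\theta$ for $t^*\le t<t^*+T$, and $h_t\ge\theta$ after that. Define
\[
\Phi(z)=\phi(t,u)=\kappa\sum_{t\le t'<t^*}\big(\theta-h_{t'}(u)\big).
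\]
Since $K\theta=\kappa(2K+1)\theta$, inequality \eqref{eq:prog} holds, and it is an equality when $t+2K<t^*+T$.

The function $\phi$ is nonincreasing in $t$ and is zero for $t\ge t^*$. Suppose that $t<t^*$, and let $i$ be least with $t<(2i-1)T$. Then
\[
\phi(t,u)-\phi(t+1,u)=\kappa(\theta-h_t(u))\ge\kappa(\theta-\theta_{i-1})/4 .
\]
By \eqref{eq:alpha} and $W\ge B^4$, the slope of $\phi(t',u)$ in $|u|$ has absolute value at most $\kappa(\theta-\theta_{i-1})/B$ for every $t'\ge t$. A free move increases $t$ and changes $|u|$ by at most $K\le B/4$. Hence it does not increase $\Phi$. The slope bound and $h_t\ge0$ also show that both differences in \eqref{eq:slow} are at most $\theta$. So Lemma~\ref{lem:strip}(b) applies.

On the entry we have $t=0$ and $u=z\ge0$, so $\Phi(z)=\Phi(0)+\kappa\alpha_qz=\Phi(0)+(p_{j-1}-p_j)z/W$. If the query is flat there, then $A_\lambda(z)\approx c+p_jz/W+\Phi(z)$ on the entry for some $c$. The exit will lie beyond $3L_jTW$, where $\Phi=0$. Therefore $A_\lambda(z)\ge c+p_jz/W-O(B^{-3J})$ on the exit.

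\medskip\noindent\emph{Upper bound.}
Let $m/W$ be the width of the entry. Its vertices are $BG$ grid steps apart if $j>1$, and $m\le B^4$ if $j=1$. So each multiple $v$ of $M$ in $[0,m]$ can be written $v=z_0+aM$, with $z_0$ an entry vertex and $0\le aM\le B^4$. Starting from $z_0$, make $t^*/(2K+1)+a(K+1)$ programmed moves. All of them satisfy \eqref{eq:prog} with equality, because $a(K+1)(2K+1)\le T$. Since $(K+1)Q=(2K+1)(K+1)d+M$, they end at
\[
z^*+v+a(2K+1)(K+1)d,\qquad\text{where }z^*=t^*\bar d .
\]
This position is less than $3L_jTW$. From here on $\Phi=0$, and we continue with free moves. As $z^*$ is a multiple of $M$, we obtain $A_\lambda(z)\approx c+p_jz/W$ for every exit vertex $z$ with $(z-z^*)\bmod(K+1)d\le m$.

Let $m'=G\lfloor m/(2G)\rfloor$, and let $Z_0$ be the least multiple of $M$ above $3L_jTW$. Our $K^4$ strips have the exits $\{Z,Z+G,\dots,Z+m'\}$, where $Z=Z_0+im'$ and $0\le i<K^4$. A strip serves the query if
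\[
(Z-z^*)\bmod(K+1)d\le m/2 .
\]
The query is then flat on the exit. The values of $Z$ advance in steps of $m'\le m/2$ through more than a full period $(K+1)d$, so one of them serves the query.
\end{proof}

\section{Changing the Density}
\label{sec:density}

Lemma~\ref{lem:refine} requires density $W_j$ at level $j$. If we used density $W_J$ everywhere, the first level alone would contain about $B^DW_J$ points, and the reduction would give nothing. We must therefore raise the density between levels without losing flatness.

We first ignore the requirement that masses are integers. Let $r=2J(J+3)$, so that $K^{-r}\le U$ at every level, and let $R=r+2$. A \emph{block} is a copy of $[0,R]$ in which $\sqrt\rho$ jumps by a factor $\beta$ at $1/2$. For positions $y_i$ within $0.01$ of $i$, let
\[
E(y_0,\dots,y_R)=\sum_{i=1}^Rw(y_{i-1},y_i).
\]
The next lemma says that a suitable $\sigma$ hides the jump to order $r$. It is proved in the appendix.

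\begin{lemma}
\label{lem:lens}
For every rational $\beta$ sufficiently close to $1$ there is a function $\sigma$ with the following properties.
\begin{enumerate}
\item[(a)] It satisfies the bounds required of a layout and is supported within distance $0.02$ of $1,\dots,R-1$. Within distance $0.01$ of each of these points it is a polynomial with algebraic coefficients.
\item[(b)] $E$ is strongly convex in $(y_1,\dots,y_{R-1})$. For $(y_0,y_R)$ near $(0,R)$, its minimizer is interior and depends analytically on $(y_0,y_R)$, with algebraic Taylor coefficients at $(0,R)$.
\item[(c)] The minimum is $(y_R-y_0)^3/(3R^2)+O\big((|y_0|+|y_R-R|)^{r+1}\big)$.
\end{enumerate}
\end{lemma}

With integer masses, each block contributes an error of order $U$. This is much larger than the penalties used at later levels, so we cancel it using Lemma~\ref{lem:add}.

\begin{lemma}
\label{lem:density}
Consider a level $j$ window where $\rho=W_j$. The layout can be extended by a length $O(K^5)$ to a window where $\rho=W_{j+1}$. The new window has the same spacing and is narrower by at most $2B^{-2}$. Every query that is flat on the first window is flat on the new one.
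\end{lemma}

\begin{proof}
\emph{Construction.}
Fix a power of two $H$ such that Lemma~\ref{lem:lens} applies to $\beta=(i+1)/i$ for all $H\le i<2H$, and such that these ratios satisfy $\beta^2\le1+\eps_0$. The $H$ corresponding blocks together multiply $\rho$ by $4$. Starting at the first vertex of the given window, we repeat this sequence of blocks until $\rho$ has been multiplied by $B$. This takes $O(\lg K)$ blocks. We replace the algebraic coefficients by rationals within $B^{-5J}$ of them, which changes $E$ by $O(B^{-5J})$.

We again use the coordinate $z$. The density is always a multiple of $W/H^2$, and it jumps only at multiples of $H^2$. So every multiple of $H^2$ has integer mass. Around each of the points $1,\dots,R-1$ of a block we place a window consisting of all such positions within $0.01W$ of that point. At the end of a block we place the intersection, over all level $j$ sizes $d$, of the window at its start shifted by $Rd$. These positions have integer mass because $H^2$ divides $K$, and hence $d$ and $G$. The end windows have spacing $G$, lose at most $2RW/B^3$ grid steps of width per block, and lie within $O(W/K)$ of the ends of their blocks.

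\medskip\noindent\emph{Crossing one block.}
Let $E'(z,z')$ be the minimum of $E$ over paths that cross a block from $z$ to $z'$ with one vertex in each window. By Lemma~\ref{lem:lens}(b), moving the inner positions a small distance $\delta$ away from the continuous minimizer increases $E$ by $\Theta(\delta^2)$. The inner windows have spacing $O(1/W)$ in $y$. Hence the best path lies within $O(1/W)$ of the continuous minimizer, and by (c),
\[
E'(z,z')=\frac{(z'-z)^3}{3R^2W^3}+O(U).
\]
The continuous minimizer is within $O(K^{-r})$ of its Taylor polynomial of degree $r$. So $E'(z,z')$ is found by evaluating a rational approximation of this polynomial, listing $O(1)$ nearby paths, and comparing their costs. This takes a constant number of operations, so $E'$ is easy.

The best crossing has reduced cost $Rf((z'-z)/R)+O(U)$. For $z'-z=Rd$ this is $O(U)$, and its exact value is
\begin{equation}
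\label{eq:noise}
E'(z,z+Rd)-\frac{Rd^3}{3W^3},
\end{equation}
which depends on the query only through $d$. Any other value of $z'-z$ differs from $Rd$ by at least $G$. By \eqref{eq:f}, its reduced cost is at least $GU/2-O(U)$.

\medskip\noindent\emph{Crossing all blocks.}
Consider a query that is flat on the first window, with constant $c$. Every vertex $z$ of the last window is reached by a path that advances exactly $Rd$ in each block, and the best such path has reduced cost $O(U\lg K)$. A path that advances by another amount in some block has reduced cost at least $GU/2-O(U\lg K)$, so it is not optimal. Thus $A_\lambda(z)\approx c+pz/W+\eta(z,d)$ on the last window, where $\eta$ is a sum of $O(\lg K)$ terms of the form \eqref{eq:noise}. The function $\eta$ is easy and $|\eta|\le KU$. We finish with the strip of Lemma~\ref{lem:add} for $\zeta=-\eta$.
\end{proof}

\section{The Lower Bound}
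\label{sec:main}

\begin{Theorem}
\label{thm:main}
Let $0<\gamma\le1$ and $\eps>0$. Suppose that, given $n$ distinct sorted integers in $[1,n^8]$, one can compute $\OPT_1,\dots,\OPT_k$ for $k=\lfloor n^\gamma\rfloor$, each to within an additive error of $1$, in $O(n^{1+\gamma-\eps})$ time. Then there is a $\delta>0$ such that satisfiability of circuits with $\nu$ inputs and depth $o(\nu)$ can be decided in $O(2^{(1-\delta)\nu})$ time. In particular, SETH is false.
\end{Theorem}

\begin{proof}
We may assume that $\eps<\gamma$. Let $J=\lceil37/\eps\rceil$ and $D=\lfloor\gamma J\rfloor-5$. After adding $O(1)$ unused inputs to the given circuit, there is a power of four $K$ with
\[
2^\nu=B^J\,(B/K^{10})^D\ \ge\ K^{(1+\gamma)J^2-16J}.
\]
The circuit has depth $o(\lg K)$.

\medskip\noindent\emph{The layouts.}
Start with the vertex $0$ and density $W_1$. For $j=1,\dots,J$, append one of the strips of Lemma~\ref{lem:refine}, followed if $j<J$ by the extension of Lemma~\ref{lem:density}. There are $K^{4J}$ ways to choose the strips, and we try all of them. The widths of the windows between the pieces stay between $K^{-2}$ and $K^{-1}$, as required. A query is \emph{good} for a choice if all $J$ strips serve it. A good query is flat on the last window, and every query is good for some choice.

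For a vertex $z$ of this window and a level $J$ size $d=d_J$, form an assignment from the bits of
\[
(z/G)\bmod B^J\qquad\text{and}\qquad\big((d_j-K)/G\big)\bmod(B/K^{10})\quad\text{for }J-D<j\le J .
\]
Each $d_j$ is an easy function of $d$. Let $\zeta(z,d)=-U$ if this assignment satisfies the circuit, and $\zeta(z,d)=0$ otherwise, where $U=W_J^{-2}$. Append the strip of Lemma~\ref{lem:add} for this easy function. Its exit has more than $B^J$ vertices, so it covers every value of the first group of bits. The queries cover all combinations of values of the other groups, since each tree node has at least $B/K^{10}$ consecutive children.

Complete the layout by adding its mirror image in the midpoint of the last window. All masses remain integers. Let $\bar y$ be the mirror image of $y$. By Lemmas~\ref{lem:path} and~\ref{lem:window}, a shortest path costs $\min_y(A_\lambda(y)+A_\lambda(\bar y))$, where $y$ ranges over the middle window. Since $y+\bar y$ is constant, for a good query this cost is
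\[
\approx c+\min_y\big(\zeta(y)+\zeta(\bar y)\big).
\]
Here $\zeta(y)$ is the value added at $y$ by Lemma~\ref{lem:add}, and $c$ does not depend on $\zeta$.

We also build the same layout with $\zeta=0$. If the circuit is unsatisfiable, the two layouts have shortest paths of equal cost, up to $o(U)$, for every choice of strips and every good query. If it is satisfiable, then for some choice and some good query the costs differ by at least $U-o(U)$. It therefore suffices to compute these costs to within $o(U)$.

\medskip\noindent\emph{Calling the algorithm.}
The level $j$ strip of Lemma~\ref{lem:refine} has length $O(KB^4L_j)$ and density $W_j$, and $L_jW_j\le2W_J$. The other pieces have length $O(K^5)$ and density at most $W_J$. So
\[
W_J\le n=O(KB^{J+7})\le B^{J+8},\qquad 50Y=O(KB^{D+4})\le B^{D+5}\le k .
\]
By Lemma~\ref{lem:window}, the minimum defining $F(\lambda)$ is attained by at most $k$ clusters for every query.

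The points of the instance are rationals of $\lg^{O(1)}n$ bits, and they can be listed in $n\lg^{O(1)}n$ time. Replace the $i$'th smallest point $x_i$ by $\lfloor n^6x_i\rfloor+i$. This gives distinct integers in $[1,n^8]$. After division by $n^6$, each point has moved by at most $n^{-5}$. The points lie in $[0,2n]$, so the cost of every clustering changes by $O(n^{-3})=o(U)$. One call to the assumed algorithm thus gives $\OPT_1,\dots,\OPT_k$ for our instance to within $o(U)$. In $n\lg^{O(1)}n$ further time we find the good queries, evaluate the lower envelope of the lines $\OPT_i+\lambda i$ at each of them, and add the constant from Lemma~\ref{lem:path}.

The total time is
\[
O\big(K^{4J}B^{(1+\gamma-\eps)(J+8)}\big)=O\big(K^{(1+\gamma-\eps)J^2+20J}\big).
\]
Since $\eps J\ge37$, this is $O(2^\nu K^{-J})$, which is $O(2^{(1-\delta)\nu})$ for a constant $\delta>0$ that depends only on $\gamma$ and $\eps$. CNF formulas of any fixed clause width have depth $O(\lg\nu)$, so SETH fails.
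\end{proof}

\subsection{Data Structures and Insertions}

The same bound limits what preprocessing can achieve. It also shows that recomputing the optimum with the algorithm of \cite{CL} after each insertion is essentially optimal.

\begin{Theorem}
\label{thm:cor}
Assume SETH and let $\eps>0$. For sets of $n$ integers of $O(\lg n)$ bits:
\begin{enumerate}
\item[(a)] No data structure with $O(n^{2-\eps})$ preprocessing time reports $\OPT_k$ for a given $k$ in $O(n^{1-\eps})$ time.
\item[(b)] No algorithm that is given $k$ computes the optimal $k$-Means cost of every prefix of the sorted input in $O(n^{2-\eps})$ time. In particular, the optimal cost cannot be maintained under insertions in $O(n^{1-\eps})$ amortized time, even if the points arrive in increasing order.
\end{enumerate}
\end{Theorem}
\begin{proof}
For (a), ask for all $n$ values and apply Theorem~\ref{thm:main} with $\gamma=1$. For (b), take an input as in Theorem~\ref{thm:main}, append the points $in^9$ for $1\le i<n$, and let $k=n$. The original points cost at most $n^{17}$ as a single cluster. For large $n$, any cluster containing a new point and some other point costs more than that. So each new point is alone in its cluster, and the prefix with $i$ new points has optimal cost $\OPT_{n-i}$.
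\end{proof}

\section*{Final Remarks}

Under SETH, computing the first $k$ optimal costs of a 1D $k$-Means instance is essentially as expensive as solving $k$ unrelated instances. The result concerns exact or very precise answers and says nothing about constant factor approximation. Some questions remain.
\begin{itemize}
\item Does the same bound hold for unweighted 1D $k$-Medians? Our proof uses the fact that the $k$-Means cost of a cluster depends only on prefix sums at its two ends.
\item How small can the coordinates be? We did not optimize the bound $n^8$, and we do not know the complexity for integers of size $O(n)$.
\item Can the $O(kn)$ bound be improved by logarithmic factors?
\end{itemize}

\appendix
\section{Hiding a Jump in the Density}

We prove Lemma~\ref{lem:lens}. Let $v=(v_1,\dots,v_{R-1})$ be polynomials of degree at most $r$. Near $i$ we put $\sigma(y)=v_i(y-i)\chi(y-i)$, where $\chi$ is a fixed smooth function that is $1$ on $[-0.01,0.01]$ and $0$ outside $[-0.02,0.02]$. For small $v$ this satisfies the bounds required of a layout. The cost $E$ is a rational function, with rational coefficients, of the positions, of $\beta$, and of the coefficients of $v$. It has no poles on the domain considered.

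At $(\beta,v)=(1,0)$ we have $E=\sum_i(y_i-y_{i-1})^3/3$. Its Hessian in the inner positions is positive definite on the whole compact domain. Its minimizer is evenly spaced, and its minimum is $(y_R-y_0)^3/(3R^2)$. The Hessian stays positive definite for $(\beta,v)$ near $(1,0)$. By the analytic implicit function theorem, the minimizer is then interior and depends analytically on $(y_0,y_R,\beta,v)$ near $(0,R,1,0)$.

Use the variables $a=y_0$ and $b=(y_R-y_0)/R-1$. Let $P(\beta,v)$ be the Taylor polynomial of degree $r$ of the minimum at $(a,b)=(0,0)$. Property (c) is the equation $P(\beta,v)=P(1,0)$.

We compute the derivative of $P$ with respect to $v$ at $(1,0)$. There the minimizer is $y_i=i+a+ib$, and every edge has length $1+b$. Since the minimizer is a stationary point of $E$, its movement does not contribute to the derivative. By \eqref{eq:w}, the derivative is the linear map
\[
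v\ \longmapsto\ 4(1+b)\sum_{i=1}^{R-1}v_i(a+ib),
\]
with terms of degree above $r$ dropped. There are $R-1=r+1$ values of $i$. By the Vandermonde determinant, for each $q\le r$ the powers $(a+ib)^q$ span the homogeneous polynomials of degree $q$. Multiplication by $1+b$ is invertible modulo terms of degree above $r$. So the derivative is surjective. By the implicit function theorem, for all $\beta$ near $1$ the equation $P(\beta,v)=P(1,0)$ has a solution $v$, and this solution tends to $0$ as $\beta\to1$.

For rational $\beta$, the solutions $v$ in a small rational box around $0$ form a nonempty semialgebraic set defined over the rationals. Such a set contains a point with algebraic coordinates \cite{BPR}. For this $v$ the minimizer is a semialgebraic function defined over the real algebraic numbers, so its Taylor coefficients at $(0,R)$ are algebraic too. This proves the lemma. The reduction uses only finitely many of these constants, depending on $J$ alone, and each can be approximated to $O(\lg K)$ bits in $\lg^{O(1)}K$ time.

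\end{document}
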